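\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\te}{\widetilde e}
\newcommand{\hA}{\widehat A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{The Penalty Threshold of the GPH-Filtered Hannan--Rissanen Criterion
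and a Rate-Optimal Correction for ARFIMA Order Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the penalty of the GPH-filtered Hannan--Rissanen
criterion must be for it to recover the orders of an ARFIMA process.  The
threshold is an explicit function of the squared error of the memory estimate
and of the length of the preliminary autoregression.  It is valid for
candidate orders up to \(o(n/\log n)\), under fourth moments, and without a
separation condition on the candidate rectangle.  Under the usual tuning, a
BIC penalty makes the selected total order diverge.  We then replace the last
regression of the method by another linear regression.  The corrected selector
needs no bound on the orders and is consistent for every penalty
\(\pi_n\to0\) with \(n\pi_n\to\infty\), for any real memory parameter and for
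uncorrelated but dependent innovations.  With a suitable penalty it resolves
models whose squared distance from their competitors is of larger order than
\(1/n\).  A matching lower bound shows that this rate is optimal.
\end{abstract}

\section{Introduction}

Cai \cite{Cai} selects the orders of an ARFIMA process by filtering the data
with the Geweke--Porter-Hudak (GPH) estimate of the memory parameter
\cite{GPH} and minimizing a Hannan--Rissanen criterion \cite{HR} over a growing
rectangle
\[
    0\le p\le P_n,\qquad 0\le q\le Q_n,\qquad M_n=P_n\vee Q_n .
\]
Theorem 2.2 of that paper gives consistency for independent sub-Gaussian
innovations when the penalty \(\pi_n\to0\) per coefficient satisfies
\begin{equation}\label{eq:window}
    \omega_n\ll\pi_n\ll\Delta_n/M_n .
\end{equation}
Here \(\omega_n\) is an approximation error of order at least \(n^{-2/5}\), and
\(\Delta_n\) is the smallest population excess loss of an underfitted
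candidate.  The lower end of this window excludes the BIC-scale penalty used in
the simulations of \cite{Cai}.  The upper end restricts the rectangle.  If the
true MA order is positive and the coefficient ball is large, the candidate
\((P_n,0)\) makes \(\Delta_n\) exponentially small in \(P_n\).  Then
\eqref{eq:window} forces \(P_n=O(\log n)\), with a constant that depends on the
unknown model.

We prove two results.  Theorem \ref{thm:threshold} concerns the same selector.
It replaces the upper end of \eqref{eq:window} by \(\pi_n\to0\), allows
\(M_n=o(n/\log n)\), and replaces the lower end by a threshold that is sharp,
including its constant.  Theorem \ref{thm:corrected} removes the threshold by
changing the last regression.  The resulting selector still uses only linear
least squares, and it attains the best separation rate available to any
procedure.

Several earlier results are close to ours.  Huang, Chan, Chen and Ing
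\cite{HCCI} prove that BIC is consistent for any real memory parameter, also
under conditional heteroscedasticity.  They use nonlinear least squares, a
fixed rectangle and a fixed true model.  Likelihood criteria for ARMA models
with fixed bounds go back to Hannan \cite{Hannan}.  Both effects behind our
threshold have been noticed before.  Hannan and Kavalieris \cite{HK} showed
that the estimation error of the long autoregression can make the
Hannan--Rissanen criterion overfit an ARMA model.  Baillie, Kapetanios and
Papailias \cite{BKP} observed that standard criteria are inconsistent after
semiparametric estimation of the memory parameter, and gave a consistent
modified criterion.  To our knowledge, the exact joint threshold, its validity
over nearly linear rectangles, and the optimal separation rate are new.

Our correction builds on Durbin's idea of using long-autoregression
coefficients as data \cite{Durbin}, developed for ARMA and ARFIMA models by
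Galbraith and Zinde-Walsh \cite{GZ97,GZ01}.  It also uses the harmonic
regressor of score tests for fractional integration; see Breitung and Hassler
\cite{BH}.  For estimation with known orders and uncorrelated innovations, see
\cite{BES,BBES}.

For a power series \(g=\sum_{j\ge0}g_jz^j\), let \(\|g\|\) and \(\|g\|_1\) be
the \(\ell^2\) and \(\ell^1\) norms of its coefficients, let \(\ip fg\) be the
\(\ell^2\) inner product, and put \([g]_h=\sum_{j\le h}g_jz^j\).  All filters
start at the first observation:
\[
    (g(B)u)_t=\sum_{j=0}^{t-1}g_ju_{t-j},\qquad 1\le t\le n .
\]
The observations \(Y_1,\ldots,Y_n\) satisfy
\begin{equation}\label{eq:model}
    (1-B)^{d_0}Y=X+\xi,\qquad X=\Psi_0(B)\eps,\qquad \Psi_0=\Theta_0/\Phi_0,
\end{equation}
where \(\xi\) is the effect of the unobserved past.  We work under the
following conditions.

\begin{assumption}\label{ass:model}
There are constants \(\eta_0>0\) and \(C_0<\infty\) such that:
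\begin{enumerate}[label=(\roman*)]
\item \(d_0\) belongs to a compact interval \([d_-,d_+]\subset\mathbb R\).
\item \(\Phi_0,\Theta_0\) are coprime real polynomials of exact degrees
\(p_0,q_0\), with constant term one and without zeros in \(|z|\le1+\eta_0\).
\item \((\eps_t)_{t\in\mathbb Z}\) is centered and uncorrelated, with variance
\(\sigma^2>0\), finite fourth moments, and
\(\sup_{s,t}\sum_{u,v}|\cum(\eps_s,\eps_t,\eps_u,\eps_v)|\le C_0\sigma^4\).
\item \(\xi_t\) lies in the closed linear span of \(\{\eps_s:s\le0\}\), and
\(\E\xi_t^2\le C_0\sigma^2/t\).
\end{enumerate}
\end{assumption}

Condition (iii) holds for independent innovations with bounded fourth moments,
and for symmetric GARCH(1,1) innovations with a finite fourth moment.
Condition (iv) holds with \(\xi=0\) for a process started at time one, whatever
\(d_0\) is.  By Lemma \ref{lem:stationary}, it also holds for the stationary
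process with \(|d_0|<1/2\) considered in \cite{Cai}.  Throughout, write
\[
    A_0=1/\Psi_0,\qquad \eta_h=\|A_0-[A_0]_h\|\quad(h\ge1),\qquad
    \Lambda(z)=-\log(1-z)=\sum_{j\ge1}z^j/j .
\]
The tail \(\eta_h\) decreases exponentially in \(h\).

The selectors and the main theorems are in Section \ref{sec:main}, and Section
\ref{sec:examples} evaluates the threshold in examples.  The stochastic
estimates are collected in Section \ref{sec:approx}.  Section \ref{sec:proof}
completes the proofs.

\section{The two selectors and main results}\label{sec:main}

Least-squares criteria are computed on \(\mathcal I_n=\{n-N+1,\ldots,n\}\),
where \(N\asymp n\) and \(N=n\) is allowed.  Put
\(\ip uv_N=N^{-1}\sum_{t\in\mathcal I_n}u_tv_t\) and \(\|u\|_N^2=\ip uu_N\).

\subsection{Preliminary filtering}

Let \(\widetilde d\) be any estimator of \(d_0\), computed from the same data,
and set
\[
    \delta=\widetilde d-d_0,\qquad \tX=(1-B)^{\widetilde d}Y .
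\]
The GPH estimator is the slope in the regression of the log-periodogram at
\(2\pi j/n\) on \(-\log\{4\sin^2(\pi j/n)\}\), \(1\le j\le m_n\).  For a
stationary Gaussian ARFIMA process with \(|d_0|<1/2\), Hurvich, Deo and Brodsky
\cite[Theorem 2]{HDB} show that
\begin{equation}\label{eq:gph}
    \log^2n\ll m_n\ll n^{4/5}
    \quad\Longrightarrow\quad
    m_n^{1/2}\delta\xrightarrow{d}N(0,\pi^2/24).
\end{equation}
For general \(d_0\) and general innovations one may use a two-scale variance
ratio, in the spirit of Istas and Lang \cite{IL}.  The next lemma is proved in
Section \ref{sec:filter}.

\begin{lemma}\label{lem:pilot}
Put \(W_\ell(z)=(1-z)^{d_++1}(1+\ell^{-1}-z)^{-(d_+-d_-+3)}\).  Under
Assumption \ref{ass:model}, the estimator
\begin{equation}\label{eq:pilot}
    \widetilde d=d_--\frac32+\log_2\frac{\|W_{2\ell}(B)Y\|_N}{\|W_\ell(B)Y\|_N},
    \qquad \ell=\lceil n^{1/3}\rceil,
\end{equation}
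satisfies \(\delta=O_p(n^{-1/3}\log^{1/2}n)\), uniformly over the class
\(\mathcal M\) defined in Section \ref{sec:theorems}.
\end{lemma}

\subsection{The filtered selector and its correction}

Let \(h=h_n\) be deterministic.  Let \(\hA\) minimize \(\|A(B)\tX\|_N\) over
polynomials with \(A(0)=1\) and \(\deg A\le h\), and put \(\te=\hA(B)\tX\).
Denote by \(\mathcal P_{p,q}\) the set of pairs \((\Phi,\Theta)\) of real
polynomials with constant term one and degrees at most \(p\) and \(q\).  Set
\[
    \mathcal K_{p,q}=\{(\Phi,\Theta)\in\mathcal P_{p,q}:
    \|\Phi-1\|^2+\|\Theta-1\|^2\le K^2\},
\]
where \(\|\Phi_0-1\|^2+\|\Theta_0-1\|^2<K^2\le\infty\).  The value \(K=\infty\)
gives unconstrained least squares.  The criterion of \cite{Cai} is
\begin{align}
    \widehat\sigma_n^2(p,q)&=\min_{(\Phi,\Theta)\in\mathcal K_{p,q}}
    \|\Phi(B)\tX-\{\Theta(B)-1\}\te\|_N^2,\label{eq:sigma}\\
    \mathrm{HIC}_n(p,q)&=\log\widehat\sigma_n^2(p,q)+(p+q)\pi_n .\notag
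\end{align}
Let \((\widehat p_n,\widehat q_n)\) be any minimizer of \(\mathrm{HIC}_n\) over
the rectangle.

The correction keeps \(\widetilde d\) and \(\hA\).  We shall see that \(\hA\)
estimates \(A_0(1+\delta\Lambda)\), so that \(\Theta_0\hA\) is close to
\(\Phi_0+\delta\Phi_0\Lambda\).  We absorb the last term with additional
regressors.  We also use summable weights, so that the errors in the \(h\)
coefficients do not accumulate.  With \(\|g\|_w^2=\sum_{j=1}^hj^{-2}g_j^2\),
define
\begin{align}
    \mathcal J_n(p,q)&=\min_{(\Phi,\Theta)\in\mathcal P_{p,q},\ \deg D\le p}
    \|\Theta\hA-\Phi-D\Lambda\|_w^2,\label{eq:J}\\
    \mathrm{CIC}_n(p,q)&=\mathcal J_n(p,q)+(p+q)\pi_n .\notag
\end{align}
Here \(D\) is a free real polynomial, so \eqref{eq:J} is a weighted linear
regression with \(h\) rows.  Let \((\check p_n,\check q_n)\) minimize
\(\mathrm{CIC}_n\) over all pairs of nonnegative integers.  The search is
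finite because \(\mathcal J_n(h,0)=0\).  Let
\((\check\Phi,\check\Theta,\check D)\) solve \eqref{eq:J} at the selected
orders.

\subsection{The threshold function}

For \(p\ge p_0\), \(q\ge q_0\) and \(x,y\ge0\), put
\(\mathcal S_{p,q}=\spn\{z\Psi_0,\ldots,z^p\Psi_0,z,\ldots,z^q\}\) and
\begin{equation}\label{eq:F}
    F_{p,q}(x,y)=\min_{G:\,(G\Phi_0,G\Theta_0)\in\mathcal K_{p,q}}
    \left\{x\dist^2(G\Theta_0\Lambda,\mathcal S_{p,q})+y\|G\Theta_0\|^2\right\}.
\end{equation}
The polynomial \(G\) is the common factor of an overfitted representation, and
the distance is taken in \(\|\cdot\|\).  The first term comes from the
filtering error and the second from the noise in \(\hA\).  The largest gain per
superfluous coefficient is
\begin{equation}\label{eq:T}
    T(x,y)=\sup_{\substack{p\ge p_0,\ q\ge q_0\\(p,q)\ne(p_0,q_0)}}
    \frac{F_{p_0,q_0}(x,y)-F_{p,q}(x,y)}{p+q-p_0-q_0},
    \qquad \kappa_1=T(1,0),\quad \kappa_2=T(0,1).
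\end{equation}
By Lemma \ref{lem:limit}, \(T\) is finite, continuous and homogeneous of degree
one.  Moreover \(\kappa_1>0\) for every model, and \(\kappa_2>0\) if and only if
\(q_0\ge1\).

\subsection{Main theorems}\label{sec:theorems}

\begin{assumption}\label{ass:tuning}
The model does not depend on \(n\), and the innovations are independent.  The
rectangle eventually contains \((p_0,q_0)\), and
\[
    \delta\log n=o_p(1),\qquad h\to\infty,\qquad h^2/n\to0,\qquad
    M_n\log n/n\to0,\qquad 0<\pi_n\to0 .
\]
\end{assumption}

Define the random scales
\[
    s_n^2=\delta^2+h/N,\qquad b_n=s_n^2+\eta_h^2+\frac{\log n}{n},\qquad
    T_n=T(\delta^2,h/N),
\]
and let \(\mathcal C_n\) be the event
\(\{(\widehat p_n,\widehat q_n)=(p_0,q_0)\}\).  The sharp statements use the
condition
\begin{equation}\label{eq:S}
    \eta_h^2+\frac{\log n}{n}=o_p(s_n^2),
\end{equation}
which is automatic when \(h/\log n\to\infty\).

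\begin{theorem}\label{thm:threshold}
Let Assumptions \ref{ass:model} and \ref{ass:tuning} hold.
\begin{enumerate}[label=(\alph*)]
\item If \(b_n=o_p(\pi_n)\), then \(\Pp(\mathcal C_n)\to1\).
\item If \(P_n,Q_n\to\infty\) and \eqref{eq:S} holds, then for every
\(\epsilon>0\),
\[
    \Pp\bigl(\mathcal C_n^c\cap\{\pi_n\ge T_n+\epsilon s_n^2\}\bigr)\to0,
    \qquad
    \Pp\bigl(\mathcal C_n\cap\{\pi_n\le T_n-\epsilon s_n^2\}\bigr)\to0 .
\]
\item If the conditions of (b) hold and \(\pi_n+h/n=o_p(\delta^2)\), then
\(\widehat p_n+\widehat q_n\to\infty\) in probability.
\end{enumerate}
\end{theorem}

Part (a) contains Theorem 2.2 of \cite{Cai}, with the filter applied to the
observed sample.  Indeed, the hypotheses of that theorem imply our assumptions
and give \(b_n=O_p(\omega_n^2)\).  Neither \(b_n\) nor \(T_n\) depends on the
rectangle.  For the GPH estimator, the theorem takes the following form.

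\begin{corollary}\label{cor:gph}
Let Assumptions \ref{ass:model} and \ref{ass:tuning} hold with
\(P_n,Q_n\to\infty\).  Let \(Y\) be stationary and Gaussian with
\(|d_0|<1/2\), and let \(\widetilde d\) be the GPH estimator with \(m_n\) as in
\eqref{eq:gph}.
\begin{enumerate}[label=(\roman*)]
\item Suppose \(\eta_h^2+h/n=o(1/m_n)\).  If
\(m_n\pi_n\to\lambda\in[0,\infty]\), then
\begin{equation}\label{eq:limitprob}
    \Pp(\mathcal C_n)\longrightarrow
    \Pp\left\{\chi_1^2\le\frac{24\lambda}{\pi^2\kappa_1}\right\}.
\end{equation}
Thus the selector is consistent if and only if \(m_n\pi_n\to\infty\).  If
\(m_n\pi_n\to0\), as for every penalty \(c\log n/n\), then
\(\widehat p_n+\widehat q_n\to\infty\) in probability.
\item Suppose \(hm_n/n\to\infty\).  Then \(\Pp(\mathcal C_n)\to1\) if
\(\liminf N\pi_n/h>\kappa_2\), and \(\Pp(\mathcal C_n)\to0\) if
\(\limsup N\pi_n/h<\kappa_2\).
\end{enumerate}
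\end{corollary}

For the corrected selector we allow the true model to vary with \(n\).  Let
\(\mathcal M\) be the class of models that satisfy Assumption \ref{ass:model}
with given \(d_-,d_+,\eta_0,C_0\) and have \(p_0+q_0\le\bar k\).  The constants
\(\eta_0,C_0,\bar k\) are not used by the selector.  Define the competitors of
a model and its separation from them by
\begin{equation}\label{eq:Delta}
    \mathcal U_0=\{(p,q)\ne(p_0,q_0):p+q\le p_0+q_0\},\qquad
    \Delta_0=\min_{(p,q)\in\mathcal U_0}\ \inf_{\mathcal P_{p,q}}
    \|\Phi\Psi_0-\Theta\|^2,
\end{equation}
with \(\Delta_0=1\) if \(\mathcal U_0\) is empty.  Every model has
\(\Delta_0>0\), by Lemma \ref{lem:separation}.

\begin{theorem}\label{thm:corrected}
\begin{enumerate}[label=(\alph*)]
\item Let the true model belong to \(\mathcal M\), possibly depending on \(n\).
Suppose \(\delta=O_p(n^{-1/4})\), as is the case for \eqref{eq:pilot}, and
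\(c_1n^{1/4}\le h\le c_2n^{1/3}\) for some \(c_1,c_2>0\).  If
\[
    n\pi_n\to\infty,\qquad \pi_n/\Delta_0\to0,
\]
then \(\Pp\{(\check p_n,\check q_n)=(p_0,q_0)\}\to1\).  For a fixed model the
second condition is \(\pi_n\to0\), and in that case also
\[
    \|\check\Phi-\Phi_0\|+\|\check\Theta-\Theta_0\|
    +|\widetilde d-\check D(0)-d_0|=O_p(n^{-1/2}).
\]
\item There are \(\Delta_*\in(0,1)\) and \(C<\infty\), depending only on
\(\mathcal M\), with the following property.  Let \(\Pp_0\) be any Gaussian
model in \(\mathcal M\) with \(\xi=0\) and \(\Delta_0\le\Delta_*\).  Then there
is a Gaussian model \(\Pp_1\) with orders \((p_1,q_1)\in\mathcal U_0\), with the
same \(d_0\) and \(\sigma\), with \(\xi=0\) and with root margin \(\eta_0/4\),
such that every selector \((\bar p,\bar q)\) based on \(Y_1,\ldots,Y_n\)
satisfies
\[
    \Pp_0\{(\bar p,\bar q)\ne(p_0,q_0)\}+\Pp_1\{(\bar p,\bar q)\ne(p_1,q_1)\}
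    \ge\tfrac12e^{-Cn\Delta_0}.
\]
\end{enumerate}
\end{theorem}

If \(n\Delta_0\to\infty\), any penalty with \(1/n\ll\pi_n\ll\Delta_0\) therefore
recovers the orders.  If \(n\Delta_0\) stays bounded, no method can distinguish
the Gaussian model consistently from its competitors, even with \(d_0\) known.
For a fixed stationary Gaussian model, part (a) applies to the GPH estimator
with \(n^{1/2}\le m_n\ll n^{4/5}\).

\section{Examples}\label{sec:examples}

The numbers in this section are evaluations of the limit formulas, and not
Monte Carlo results.  We make no finite-sample claim for either selector.

For fractional noise, \(\Psi_0=1\) and \(F_{0,0}(x,y)=\pi^2x/6+y\).  One
additional coefficient lowers this value by \(x\).  Since \(F_{p,q}\ge y\), two
or more coefficients gain at most \(\pi^2x/12\) each.  Hence \(T(x,y)=x\), and
the critical penalty is the squared error \(\delta^2\) itself.

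For \(\Psi_0=1+\beta z\) and \(K=\infty\), the quantity \(\|G\Theta_0\|^2\)
equals \(1+\beta^2\) at \(G=1\).  Its minimum over \(\deg G\le1\) is
\(1+\beta^4/(1+\beta^2)\), and this costs two coefficients.  Higher degrees
cost at least four coefficients and gain at most \(\beta^2\).  Therefore
\[
    \kappa_2=\frac{\beta^2}{2(1+\beta^2)} .
\]

The simulations in \cite{Cai} use \(m_n=\lfloor n^{0.65}\rfloor\),
\(h\sim3\log n\) and \(\pi_n=3\log n/n\).  If all zeros of \(\Theta_0\) have
modulus at least \(1.12\), then \(\eta_h^2=o(1/m_n)\), because
\(6\log1.12>0.65\).  This covers every model with \(q_0=0\).  It also covers
design M3 of \cite{Cai}, whose MA zeros have moduli about \(1.123\) and
\(1.441\).  By Corollary \ref{cor:gph}, the selected total order diverges in
these models.  The failure sets in slowly, since \(m_n\pi_n\) is close to one
at the sample sizes simulated there.  For fractional noise, substituting
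\(\lambda=m_n\pi_n\) in \eqref{eq:limitprob} gives the following values.
\begin{center}
\begin{tabular}{c c c c c}
\hline
\(n\) & 4096 & 16384 & \(10^6\) & \(10^9\)\\
\hline
\(m_n\pi_n\) & 1.35 & 0.97 & 0.33 & 0.044\\
value of \eqref{eq:limitprob} & 0.93 & 0.88 & 0.63 & 0.26\\
\hline
\end{tabular}
\end{center}

\section{Approximation theory}\label{sec:approx}

Assumption \ref{ass:model} is in force from now on.  By scale invariance we
take \(\sigma=1\).  In this section the constants depend on the model only
through \(\mathcal M\), so the estimates hold along any sequence of models in
\(\mathcal M\).  In particular, the coefficients of \(\Psi_0\) and \(A_0\) are
bounded by \(C\theta^j\) for some \(\theta<1\), and multiplication by either
series changes \(\|\cdot\|\) by a bounded factor.  For a random scale \(a\),
\(O_p(a)\) means \(a\) times a tight sequence.

We abbreviate \(g(B)u\) to \(gu\), and put
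\(\|g\|_\infty=\sup_{|z|<1}|g(z)|\le\|g\|_1\).  Besides \(\|\cdot\|_N\) we use
the larger norm \(|u|_n=(N^{-1}\sum_{t=1}^nu_t^2)^{1/2}\).  With
\(H=1+\log n\),
\begin{equation}\label{eq:basic}
    |gu|_n\le\|g\|_\infty|u|_n,\qquad |\Lambda u|_n\le H|u|_n,\qquad
    \E|g\eps|_n^2\le C\|g\|^2,\qquad \E|\xi|_n^2\le\frac{C\log n}{n},
\end{equation}
where \(g\) is deterministic in the third bound.

\subsection{Finite-section bounds}

\begin{lemma}\label{lem:moments}
Let \(f,g\) be deterministic, and let each \(u_t\) lie in the closed linear span
of the innovations.  Then
\[
    \Var\ip{f\eps}{u}_N\le Cn^{-1}\|f\|_\infty^2\E|u|_n^2,\qquad
    \E\ip{f\eps}{g\eps}_N=\sum_{j\ge0}(1-\nu_j)f_jg_j,
\]
where \(0\le\nu_j\le\min(1,j/N)\).
\end{lemma}
\begin{proof}
Expand the variance of a quadratic form in cumulants and use
\(2|Q_{st}Q_{uv}|\le Q_{st}^2+Q_{uv}^2\).  This gives
\begin{equation}\label{eq:quad}
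    \Var\Bigl(\sum_{s,t}Q_{st}\eps_s\eps_t\Bigr)\le(2+C_0)\sum_{s,t}Q_{st}^2 .
\end{equation}
The coefficient matrix of \(u\) has squared Frobenius norm \(N\E|u|_n^2\), and
that of \(f\eps\) has operator norm at most \(\|f\|_\infty\).  The variance
bound follows when the \(u_t\) are finite combinations, and in general by
Fatou's lemma.  The formula for the mean holds with
\(\nu_j=N^{-1}\#\{t\in\mathcal I_n:t\le j\}\).
\end{proof}

The second part of the next lemma is what permits nearly linear rectangles
under fourth moments.  Its lower bound uses the trace method of Ahlswede and
Winter \cite{AW}.

\begin{lemma}\label{lem:gram}
The following bounds hold simultaneously for all polynomials \(f,g\) of degree
at most \(L=L_n\ge1\).
\begin{enumerate}[label=(\roman*)]
\item If \(L^2/n\to0\), then \(|gX|_n\le O_p(1)\|g\|\) and
\[
    |\ip{fX}{gX}_N-\ip{f\Psi_0}{g\Psi_0}|\le O_p(Ln^{-1/2})\|f\|\|g\| .
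\]
\item If the innovations are independent and \(L\log n/n\to0\), then
\(|gX|_n\le O_p(1)\|g\|\).  Moreover, for some \(c>0\),
\(\|gX\|_N\ge c\|g\|\) with probability tending to one.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{lem:moments}, each entry \(\ip{B^jX}{B^kX}_N\) with
\(j,k\le L\) has variance \(O(1/n)\) and bias \(O(L/n)=O(n^{-1/2})\).  The error
matrix thus has Frobenius norm \(O_p(Ln^{-1/2})\).  The case \(N=n\) gives the
bound on \(|gX|_n\).

(ii) We may assume \(L\ge n^{1/2}\).  Then
\[
    |g(\Psi_0-[\Psi_0]_L)\eps|_n\le CL^{1/2}\theta^L|\eps|_n\|g\|=o_p(1)\|g\|,
\]
and \(\|g[\Psi_0]_L\|\asymp\|g\|\).  It is therefore enough to prove the two
bounds for \(f\eps\), where \(\deg f<\ell=2L+1\).

For the lower bound, choose \(k=\lfloor N/(2\ell)\rfloor\) disjoint intervals of
length \(2\ell\) in \(\mathcal I_n\).  Let \(I_i\) be the second half of the
\(i\)th interval, and put
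\[
    V_i=\ell^{-1}\sum_{t\in I_i}w_tw_t^\top,\qquad
    w_t=(\eps_t,\ldots,\eps_{t-\ell+1})^\top .
\]
These matrices are independent and positive semidefinite, with mean \(I\).  For
a unit vector \(v\), each coordinate of \(V_iv\) is a quadratic form whose
squared coefficients sum to \(1/\ell\).  By \eqref{eq:quad},
\(\E V_i^2\preceq a^{-1}I\) with \(a=1/(3+C_0)\).  The inequality
\(e^{-x}\le1-x+x^2/2\), \(x\ge0\), then gives
\(\E e^{-aV_i}\preceq(1-a/2)I\).  Apply the Golden--Thompson inequality
\(\tr e^{V+V'}\le\tr(e^Ve^{V'})\) successively to obtain
\[
    \Pp\Bigl\{\lambda_{\min}\Bigl(\sum_iV_i\Bigr)\le k/4\Bigr\}
    \le e^{ak/4}\,\E\tr e^{-a\sum_iV_i}\le\ell e^{-ak/4}.
\]
This tends to zero because \(k/\log n\to\infty\).  On the complementary event,
\(\|f\eps\|_N^2\ge k\ell\|f\|^2/(4N)\ge\|f\|^2/9\) for large \(n\).

For the upper bound, cut \(\{1,\ldots,n\}\) into consecutive blocks of length
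\(\ell\), the last possibly shorter.  Let \(E_i(z)=\sum\eps_tz^t\) and
\(v_i=\sum\eps_t^2\), with sums over block \(i\), and put \(v_*=\max_iv_i\).
Each power of \(z\) occurs in at most two of the products \(fE_i\).  Hence
\[
    N|f\eps|_n^2\le2\sum_i\|fE_i\|^2\le2\|f\|^2Z^2,\qquad
    Z^2=\max_{|z|=1}\sum_i|E_i(z)|^2 .
\]
We show that \(\E Z^2=O(n)\).  Since \(Z\) is a seminorm of \((\eps_t)\),
symmetrization allows us to multiply the \(\eps_t\) by independent random
signs, at the cost of a factor four.  The sum \(\sum_i|E_i|^2\) is a
trigonometric polynomial of degree less than \(\ell\).  By Bernstein's
inequality for its derivative, its maximum is at most twice its maximum over
\(7\ell\) equally spaced points.  Given \((\eps_t)\), the real or imaginary
part \(\zeta\) of \(E_i(z)\) is a Rademacher sum with variance at most \(v_i\),
so that
\[
    \E_\pm e^{\zeta^2/(4v_*)}\le\{1-v_i/(2v_*)\}^{-1/2}\le e^{v_i/(2v_*)} .
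\]
Cauchy's inequality gives \(\E_\pm e^{|E_i(z)|^2/(8v_*)}\le e^{v_i/(2v_*)}\).
Independence of the blocks and Jensen's inequality now yield
\[
    \E_\pm Z^2\le16v_*\log(7\ell)+8\sum_iv_i .
\]
Finally, \(\E v_*\le\ell+(\sum_i\Var v_i)^{1/2}\le C\ell\), so
\(\E Z^2\le C(\ell\log n+n)=O(n)\).
\end{proof}

\subsection{Effect of the fractional filter}\label{sec:filter}

We first check that the stationary model is covered.  Comparisons of this kind
are due to Robinson \cite{Robinson}.

\begin{lemma}\label{lem:stationary}
The causal stationary ARFIMA process with \(|d_0|<1/2\) satisfies
\eqref{eq:model} and Assumption \ref{ass:model}(iv), for a suitable \(C_0\).
\end{lemma}
\begin{proof}
Let \(c_j\) and \(\psi_j\) be the coefficients of \((1-z)^{d_0}\) and
\(\Psi_0\).  Then
\[
    \xi_t=\sum_{j\ge t}\psi_j\eps_{t-j}-\sum_{j\ge t}c_jY_{t-j},
\]
which involves only innovations up to time zero.  The first sum has
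exponentially small variance.  For \(j\ge1\), the \(c_j\) are monotone and
\(O(j^{-1-d_0})\).  Summation by parts bounds
\(|\sum_{j\ge t}c_je^{ij\lambda}|\) by \(Ct^{-1-d_0}/|\lambda|\).  The same
quantity is at most \(C(t^{-d_0}+|\lambda|^{d_0})\).  This follows by summing
the tail if \(d_0\ge0\), and by subtracting the first \(t\) terms from
\((1-e^{i\lambda})^{d_0}\) if \(d_0<0\).  The spectral density of \(Y\) is
\(O(|\lambda|^{-2d_0})\), so the second sum has variance at most
\[
    C\int_0^{1/t}\{(t\lambda)^{-2d_0}+1\}\,d\lambda
    +C\int_{1/t}^\pi(t\lambda)^{-2-2d_0}\,d\lambda\le C/t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Put \(k=d_+-d_-+3\) and \(a=d_++1-d_0\in[1,k-2]\).  Let
\(g=(1-z)^a(1+\ell^{-1}-z)^{-k}\) and \(f=g\Psi_0\), so that
\(W_\ell Y=f\eps+g\xi\).  Since
\(|1+\ell^{-1}-e^{i\lambda}|^2=\ell^{-2}+4(1+\ell^{-1})\sin^2(\lambda/2)\),
\[
    |f(e^{i\lambda})|^2=\Psi_0(1)^2\lambda^{2a}(\ell^{-2}+\lambda^2)^{-k}
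    \{1+O(\ell^{-1}+\lambda)\},\qquad 0\le\lambda\le\pi .
\]
Substitute \(\lambda=u/\ell\) and use \(2k-2a\ge4\).  This gives
\(\|f\|^2=c_*\ell^{2k-2a-1}\{1+O(1/\ell)\}\), where \(c_*\asymp1\) does not
depend on \(\ell\).  Likewise,
\(|g'(e^{i\lambda})|^2\le C\lambda^{2a-2}(\ell^{-2}+\lambda^2)^{-k}\) gives
\(\|f'\|\le C\ell\|f\|\).  We also have
\(\|f\|_\infty^2+\|g\|_\infty^2\le C\ell^{2k-2a}\le C\ell\|f\|^2\).

By Lemma \ref{lem:moments}, the ratio \(\|f\eps\|_N^2/\|f\|^2\) has mean
\(1+O(\ell/n)\) and variance \(O(\ell/n)\).  By \eqref{eq:basic},
\(|g\xi|_n/\|f\|=O_p\{(\ell\log n/n)^{1/2}\}\).  Therefore
\[
    \|W_\ell Y\|_N=c_*^{1/2}\ell^{\,d_0-d_-+3/2}
    \bigl[1+O_p\{\ell^{-1}+(\ell\log n/n)^{1/2}\}\bigr].
\]
Apply this at \(\ell\) and \(2\ell\), and take the logarithm of the ratio.
\end{proof}

For the rest of the paper, \(\delta\log n=o_p(1)\).  We work on the event
\(\{|\delta|H\le1\}\), whose probability tends to one.  Note that
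\(\tX=e^{-\delta\Lambda}(X+\xi)\).  For \(j\ge1\), put
\[
    S_j=\ip{\eps}{B^jX}_N,\qquad \widetilde S_j=\ip{\eps}{B^j\tX}_N .
\]

\begin{lemma}\label{lem:perturb}
\begin{enumerate}[label=(\roman*)]
\item In both cases of Lemma \ref{lem:gram},
\begin{equation}\label{eq:perturb}
    |g(\tX-X)|_n\le O_p\{|\delta|H+(L\log n/n)^{1/2}\}\|g\| .
\end{equation}
Hence that lemma holds for \(\tX\), with \(Ln^{-1/2}\) replaced by
\(\mu_L=Ln^{-1/2}+|\delta|H+(L\log n/n)^{1/2}\).
\item There are variables \(\bar S_j\) with \(\sup_j\E\bar S_j^2\le C/n\) such
that
\[
    |S_j|\vee|\widetilde S_j|\le\bar S_j,\qquad
    |\widetilde S_j-S_j|\le\{|\delta|+(\log n/n)^{1/2}\}\bar S_j .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Filters commute, so
\(g(\tX-X)=(e^{-\delta\Lambda}-1)gX+e^{-\delta\Lambda}g\xi\).  By
\eqref{eq:basic}, the operators \(e^{-\delta\Lambda}-1\) and
\(e^{-\delta\Lambda}\) have norms at most \(2|\delta|H\) and \(e\).  Also
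\(|g\xi|_n\le(L+1)^{1/2}\|g\||\xi|_n\).  This proves (i).

For (ii), expand the exponential and take
\[
    \bar S_j=|S_j|+\Bigl(\frac n{\log n}\Bigr)^{1/2}|\ip{\eps}{B^j\xi}_N|
    +\sum_{k\ge1}\frac{|\ip{\eps}{B^j\Lambda^k(X+\xi)}_N|}{k!\,H^{k-1}} .
\]
All these inner products are centered, because \(j\ge1\).  By
\eqref{eq:basic}, \(\E|\Lambda(X+\xi)|_n^2\le C\), and so
\(\E|\Lambda^k(X+\xi)|_n^2\le CH^{2k-2}\).  Lemma \ref{lem:moments} and
Minkowski's inequality give \(\E\bar S_j^2\le C/n\).
\end{proof}

\subsection{Expansion of the long autoregression}

Assume \(h\to\infty\) and \(h^2/n\to0\).  Let \(\Pi_L\) be the projection, for
\(\ip\cdot\cdot_N\), on the span of \(B\tX,\ldots,B^L\tX\).  Define
\[
    A^*=[A_0(1+\delta\Lambda)]_h,\qquad r=A^*\tX-\eps,\qquad U=A^*-\hA .
\]
Then \(U(0)=0\), and the definition of \(\hA\) gives
\begin{equation}\label{eq:normal}
    \te=\eps+r-U\tX,\qquad U\tX=\Pi_h(\eps+r)\quad\text{on }\mathcal I_n .
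\end{equation}
The noise in \(\hA\) is described by \(R(z)=\sum_{j\ge1}R_jz^j\), where
\(R_j=\ip{\eps}{B^j\eps}_N\).  For deterministic \(f\), Lemma
\ref{lem:moments} gives
\begin{equation}\label{eq:R}
    \E\ip Rf^2\le C\|f\|^2/n .
\end{equation}

\begin{lemma}\label{lem:ar}
\begin{enumerate}[label=(\roman*)]
\item \(|r|_n^2+\|U\|^2+\|\hA-A_0\|^2=O_p(b_n)\), and \(\|\te\|_N^2\to1\) in
probability.
\item Under \eqref{eq:S},
\[
    |r|_n+\|U\Psi_0-[R]_h\|+\|\hA\Psi_0-1-\delta\Lambda+[R]_h\|=o_p(s_n).
\]
\item If \(\delta=O_p(n^{-1/4})\) and \(c_1n^{1/4}\le h\le c_2n^{1/3}\), then
\(\|U\|_w=O_p(n^{-1/2})\).
\end{enumerate}
\end{lemma}
\begin{proof}
Put \(g_h=[A_0\Lambda]_h-[A_0]_h\Lambda\).  Since \(\eps=A_0X\),
\begin{equation}\label{eq:r}
    r=\delta g_hX+[A_0]_h\xi+r',
\end{equation}
where
\[
    r'=([A_0]_h-A_0)X-\delta^2[A_0\Lambda]_h\Lambda X
    +A^*(e^{-\delta\Lambda}-1+\delta\Lambda)X
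    +(A^*e^{-\delta\Lambda}-[A_0]_h)\xi .
\]
The coefficients of \(A_0\Lambda\) are \(O(1/j)\).  Thus
\(\|A^*-[A_0]_h\|_1\le C|\delta|H\), and
\(\|[A_0\Lambda]_h\Lambda\|\le C\|\Lambda^2\|<\infty\).  The operator
\(e^{-\delta\Lambda}-1+\delta\Lambda\) is \(\delta^2\Lambda^2\) times an
operator of norm at most \(e\), and \(|\Lambda^2X|_n=O_p(1)\).  The
coefficients of \(g_h\Psi_0\) vanish for \(j\le h\) and are \(O(1/j)\)
afterwards, so \(\|g_h\Psi_0\|^2\le C/h\).  By \eqref{eq:basic},
\begin{equation}\label{eq:rbound}
\begin{aligned}
    |r'|_n&=O_p\{\eta_h+\delta^2+|\delta|H(\log n/n)^{1/2}\},\\
    |r|_n&=O_p\{\eta_h+\delta^2+|\delta|h^{-1/2}+(\log n/n)^{1/2}\}.
\end{aligned}
\end{equation}

Identify \(U\) with its coefficient vector.  Let \(S,\widetilde S,v\) be the
vectors with entries \(S_j\), \(\widetilde S_j\) and \(\ip{B^j\tX}r_N\) for
\(1\le j\le h\).  Let \(\widetilde\Gamma\) and \(\Gamma\) be the Gram matrices
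of \((B^j\tX)_{1\le j\le h}\) and \((z^j\Psi_0)_{1\le j\le h}\).  The
eigenvalues of \(\Gamma\) are bounded away from zero and infinity.  By Lemma
\ref{lem:perturb},
\[
    \|\widetilde\Gamma-\Gamma\|_{\mathrm{op}}=O_p(\mu_h)=o_p(1),\qquad
    \|S\|=O_p\{(h/n)^{1/2}\},\qquad
    \|\widetilde S-S\|=O_p\{\mu_h(h/n)^{1/2}\},
\]
and \(\|v\|=O_p(|r|_n)\).  Equation \eqref{eq:normal} reads
\(U=\widetilde\Gamma^{-1}(\widetilde S+v)\).  Together with
\eqref{eq:rbound}, this gives \(|r|_n^2+\|U\|^2=O_p(b_n)\).  Part (i) follows,
since \(\|A^*-A_0\|\le\eta_h+C|\delta|\), \(b_n=o_p(1)\) and
\(\|\eps\|_N^2\to1\) in probability.

Next put \(U^0=\Gamma^{-1}S\).  Since \(S_j=\ip R{z^j\Psi_0}\), the series
\(U^0\Psi_0\) is the orthogonal projection of \(R\) on
\(\spn\{z\Psi_0,\ldots,z^h\Psi_0\}\).  The series \([R]_h\) is its projection on
\(\spn\{z,\ldots,z^h\}\).  Both spaces contain
\(\spn\{z^j\Theta_0:1\le j\le h-p_0-q_0\}\) with codimension \(p_0+q_0\).  So
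\(U^0\Psi_0-[R]_h\) is the difference of the projections of \(R\) on two
deterministic spaces of dimension \(p_0+q_0\).  Its norm is \(O_p(n^{-1/2})\)
by \eqref{eq:R}.  Consequently
\begin{equation}\label{eq:U}
    \|U\Psi_0-[R]_h\|=O_p\{\mu_h(h/n)^{1/2}+\|v\|+n^{-1/2}\}.
\end{equation}
Under \eqref{eq:S}, the bounds \eqref{eq:rbound} and \eqref{eq:U} are
\(o_p(s_n)\).  So is
\(\|A^*\Psi_0-1-\delta\Lambda\|\le C(\eta_h+|\delta|h^{-1/2})\).  This proves
(ii).

In case (iii), we have \(\mu_h=O_p(n^{-1/6})\), \(|r|_n=O_p(n^{-3/8})\) and
\(|r'|_n=O_p(n^{-1/2})\).  We bound \(v\) more closely.  By
\eqref{eq:perturb}, replacing \(\tX\) by \(X\) in the first argument changes
\(v\) by \(O_p(n^{-5/8}\log n)\).  Now insert \eqref{eq:r}.  By Lemma
\ref{lem:moments}, \(\ip{B^jX}{g_hX}_N\) has mean \(O(\theta^{h-j}/h)\) and
variance \(O\{1/(nh)\}\).  The variable \(\ip{B^jX}{[A_0]_h\xi}_N\) has mean
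zero and variance \(O(\log n/n^2)\).  The term \(r'\) contributes
\(O_p(|r'|_n)\) to the norm.  Hence
\[
    \|v\|=O_p\Bigl\{|\delta|(h^{-1}+n^{-1/2})+\frac{(h\log n)^{1/2}}n
    +n^{-1/2}\Bigr\}=O_p(n^{-1/2}),
\]
and the right side of \eqref{eq:U} is \(O_p(n^{-1/2})\).  Because the weights
decrease,
\begin{equation}\label{eq:weights}
    \|fg\|_w\le\|f\|_1\|g\|_w\qquad\text{whenever }g(0)=0 .
\end{equation}
Thus \(\|U\|_w\le\|A_0\|_1(\|R\|_w+\|U\Psi_0-[R]_h\|)\).  Finally,
\(\E\|R\|_w^2\le C/n\) by \eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:noise}
Let the innovations be independent and let \(q\) be fixed.  Uniformly over
polynomials \(\Theta\) of degree at most \(q\),
\[
    \|\Theta[R]_h\|^2=\{1+o_p(1)\}\frac hN\|\Theta\|^2 .
\]
\end{lemma}
\begin{proof}
Fix \(k\ge0\) and put \(Z_j=NR_jR_{j+k}\).  It suffices to show that
\(h^{-1}\sum_{j\le h-k}Z_j\to1_{\{k=0\}}\) in probability.  We have
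\(\E Z_j=(1-\nu_j)1_{\{k=0\}}\) and
\[
    \Cov(Z_j,Z_l)=N^{-2}\sum\Cov(e_1e_2,e_3e_4).
\]
Here each \(e_i\) is a product \(\eps_t\eps_{t-a}\), and the lags \(a\) are
\(j,j+k,l,l+k\), respectively.  Regard \(e_i\) as the edge \(\{t,t-a\}\) of a
multigraph.  The terms are bounded, since no innovation appears more than four
times.  A term vanishes if some vertex lies on only one edge.  Otherwise the
graph is connected or consists of two disjoint double edges.  There are
\(O(n)\) terms of the first kind and \(O(n^2)\) of the second.  A term of the
second kind vanishes by independence if \(e_1=e_2\), and the other pairings
require \(j=l\).  Thus \(\Cov(Z_j,Z_l)=O(n^{-1}+1_{\{j=l\}})\), and the average
has variance \(O(n^{-1}+h^{-1})\).
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

Call \((p,q)\) underfitted if \(p<p_0\) or \(q<q_0\).  Every pair in
\(\mathcal U_0\) is underfitted.  Population separation will be needed for only
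finitely many candidates, because the penalty excludes all the others.

\subsection{Population separation and the limiting criterion}

\begin{lemma}\label{lem:separation}
Let \((\Phi,\Theta)\in\mathcal P_{p,q}\) and \(E=\Phi\Psi_0-\Theta\).
\begin{enumerate}[label=(\roman*)]
\item If \((p,q)\) is underfitted, then \(\|E\|\ge c\|\Theta\|\ge c\), where
\(c>0\) depends on the model and on \((p,q)\).
\item If \(p,q\le\bar k\), there is \((\Phi_1,\Theta_1)\in\mathcal P_{p,q}\)
such that \(\Phi_1\) has no zero in \(|z|\le1+\eta_0/2\) and
\[
    \sup_{|z|\le1+\eta_0/4}|\Psi_0-\Theta_1/\Phi_1|\le C\|E\|/\|\Phi\| .
\]
\item If \((p,q)\in\mathcal U_0\), then \(\|E\|\ge c\Delta_0^{1/2}\|\Theta\|\).
\end{enumerate}
The constants in (ii) and (iii) depend only on \(\mathcal M\).
\end{lemma}
\begin{proof}
(i) Drop the condition on the constant terms.  By coprimeness, \(E=0\) forces
\((\Phi,\Theta)=(G\Phi_0,G\Theta_0)\) for a polynomial \(G\), and the degree
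bounds force \(G=0\).  So \((\Phi,\Theta)\mapsto E\) is an injective linear map
on a finite-dimensional space.

(ii) Put \(\rho_i=1+i\eta_0/4\).  Factor \(\Phi=\Phi_1\Phi_2\) into real
polynomials with constant term one, where \(\Phi_2\) collects the zeros \(z_i\)
in \(|z|\le\rho_2\).  On \(|z|=\rho_3\) we have
\(|1-z/z_i|\ge c(1+|z_i|^{-1})\).  Also \(\|\Phi_1\|_1\le2^{\bar k}\).  Hence
\(|\Phi_2|\ge c\|\Phi\|\) on this circle.  Dividing \((\Theta-\Phi_2)/z\) by
\(\Phi_2\) gives
\[
    \Theta=\Phi_2\Theta_1+zV,\qquad \Theta_1(0)=1,\quad\deg\Theta_1\le q,
    \quad\deg V<\deg\Phi_2,
\]
with \(V=0\) if \(\Phi_2=1\).  The function \(f=(\Phi_1\Psi_0-\Theta_1)/z\) is
analytic on \(|z|\le\rho_3\), and \(E/(z\Phi_2)=f-V/\Phi_2\).  The last
quotient vanishes at infinity and has all its poles inside the circle, so its
Cauchy integral is zero there.  Thus
\[
    f(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho_3}
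    \frac{E(\zeta)}{\zeta\Phi_2(\zeta)}\,\frac{d\zeta}{\zeta-z},
    \qquad |z|\le\rho_1 .
\]
Since \(E\Phi_0\) is a polynomial of degree at most \(2\bar k\), we have
\(|E|\le C\|E\|\) on the contour.  Since \(|\Phi_1|\ge c\) on \(|z|\le\rho_1\),
the claim follows.

(iii) Part (ii) gives
\(\Delta_0^{1/2}\le\|\Phi_1\Psi_0-\Theta_1\|\le C\|E\|/\|\Phi\|\).  Now use
\(\|\Theta\|\le C\|\Phi\|+\|E\|\) and \(\Delta_0\le\|\Psi_0-1\|^2\le C\).
\end{proof}

From here to the end of Section \ref{sec:final1} the model is fixed.  For
\(t\in\mathbb R\) and \(y\ge0\), put
\[
    \mathcal Q_{t,y}(\Phi,\Theta)
    =\|\Phi\Psi_0-\Theta-t\Theta\Lambda\|^2+y\|\Theta\|^2 .
\]

\begin{lemma}\label{lem:limit}
Fix \(p\ge p_0\) and \(q\ge q_0\).  There is \(c>0\) such that, on
\(\mathcal P_{p,q}\),
\begin{equation}\label{eq:coercive}
    \mathcal Q_{t,y}\ge c\{\|\Phi\Psi_0-\Theta\|^2+(t^2+y)\|\Theta\|^2\}.
\end{equation}
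The function \(F_{p,q}\) is continuous, \(F_{p,q}(1,0)>0\), and
\begin{equation}\label{eq:Qlimit}
    \inf_{\mathcal K_{p,q}}\mathcal Q_{t,y}=F_{p,q}(t^2,y)+o(t^2+y),
    \qquad t^2+y\to0 .
\end{equation}
Moreover, \(F_{p_0,q}(1,0)\to0\) as \(q\to\infty\), and \(T\) has the properties
stated after \eqref{eq:T}.
\end{lemma}
\begin{proof}
The function \(\Lambda\) is not rational.  Hence the finite-dimensional spaces
\(\{f\Psi_0-g:\deg f\le p,\ \deg g\le q\}\) and \(\{g\Lambda:\deg g\le q\}\)
meet only at zero, and the angle between them is positive.  This proves
\eqref{eq:coercive}.  It also shows that the objective in \eqref{eq:F} is at
least \(c(x+y)\|G\Theta_0\|^2\).  At \(G=1\) the objective is at most
\(C(x+y)\).  So \(G\) can be restricted to a compact set that does not depend on
\((x,y)\).  Thus the minimum is attained, \(F_{p,q}\) is continuous and
homogeneous, and \(F_{p,q}(1,0)>0\).

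To prove \eqref{eq:Qlimit}, it suffices to consider sequences with
\(s^2=t^2+y\to0\) and \((t^2,y)/s^2\to(x',y')\).  Choose pairs whose values are
within \(o(s^2)\) of the infimum.  These values are \(O(s^2)\), by comparison
with \((\Phi_0,\Theta_0)\).  By \eqref{eq:coercive}, the pairs are bounded and
every limit point has the form \((G\Phi_0,G\Theta_0)\in\mathcal K_{p,q}\).
Since \(\Phi\Psi_0-\Theta=(\Phi-\Phi_0)\Psi_0-(\Theta-\Theta_0)\) lies in
\(\mathcal S_{p,q}\),
\[
    \mathcal Q_{t,y}\ge t^2\dist^2(\Theta\Lambda,\mathcal S_{p,q})+y\|\Theta\|^2 .
\]
Therefore \(\liminf s^{-2}\inf\mathcal Q_{t,y}\ge F_{p,q}(x',y')\).

Conversely, take \(G\) with \((G\Phi_0,G\Theta_0)\) in the interior of
\(\mathcal K_{p,q}\).  Write the projection of \(G\Theta_0\Lambda\) on
\(\mathcal S_{p,q}\) as \(u\Psi_0-v\), where \(u(0)=v(0)=0\), \(\deg u\le p\)
and \(\deg v\le q\).  The pair \((G\Phi_0+tu,G\Theta_0+tv)\) is eventually
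admissible, and its value is
\[
    t^2\dist^2(G\Theta_0\Lambda,\mathcal S_{p,q})+y\|G\Theta_0\|^2+o(s^2).
\]
Such \(G\) are dense among the admissible ones, by convexity and because
\(G=1\) is one of them.  This proves \eqref{eq:Qlimit}.

The numerators in \eqref{eq:T} lie between \(0\) and
\(F_{p_0,q_0}(x,y)\le C(x+y)\).  So \(T\) is a locally uniform limit of finite
maxima, and it is continuous and homogeneous.  Next,
\(F_{p_0,q}(1,0)\le\|\Theta_0\Lambda-[\Theta_0\Lambda]_q\|^2\to0\), which gives
\(\kappa_1>0\).  If \(q_0=0\), then \(F_{p,q}(0,1)=1\) for all \((p,q)\), so
\(\kappa_2=0\).  If \(q_0\ge1\), then \(\ip{\Theta_0}{z^{q_0}\Theta_0}\) is the
nonzero leading coefficient of \(\Theta_0\).  Hence \(G=1-az^{q_0}\) is
admissible for \((p_0+q_0,2q_0)\) and reduces \(\|G\Theta_0\|\), for small
\(a\) of the same sign.  Thus \(\kappa_2>0\).
\end{proof}

\subsection{Residual-variance expansion}

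We measure every candidate against the long autoregression.  Put
\[
    \mathcal L_n(p,q)=\log\widehat\sigma_n^2(p,q)-\log\|\te\|_N^2 .
\]

\begin{lemma}\label{lem:resvar}
Let Assumption \ref{ass:tuning} hold.
\begin{enumerate}[label=(\roman*)]
\item Uniformly over the rectangle,
\(\mathcal L_n(p,q)\ge-O_p(1)\{b_n+(p+q)\log n/n\}\).
\item \(\mathcal L_n(p_0,q_0)\le O_p(b_n)\).  For each fixed underfitted
\((p,q)\), there is \(c>0\) such that \(\Pp\{\mathcal L_n(p,q)\ge c\}\to1\).
\item Under \eqref{eq:S}, for fixed \(p\ge p_0\) and \(q\ge q_0\),
\[
    \mathcal L_n(p,q)=F_{p,q}(\delta^2,h/N)+o_p(s_n^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put \(L=h+p+q\) and \(J=\Phi-\Theta\hA\).  Then \(J(0)=0\) and
\(\deg J\le L\).  The residual in \eqref{eq:sigma} equals
\(\te+J\tX=\eps+r+(J-U)\tX\).

(i) Since \(\|\eps+r\|_N\ge\|\te\|_N\),
\[
    \widehat\sigma_n^2(p,q)\ge\|\eps+r\|_N^2-\|\Pi_L(\eps+r)\|_N^2
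    \ge\|\te\|_N^2-\|\Pi_L(\eps+r)\|_N^2 .
\]
Apply Lemmas \ref{lem:gram}(ii) and \ref{lem:perturb} with maximal degree
\(h+2M_n\).  With probability tending to one, all candidates satisfy
\[
    \|\Pi_L\eps\|_N^2\le C\sum_{j\le L}\bar S_j^2
    \le C\sum_{j\le h}\bar S_j^2+C(p+q)\sum_{i=1}^n\frac{\bar S_{h+i}^2}{i}.
\]
The last two sums do not depend on \((p,q)\), and their expectations are
\(O(h/n)\) and \(O(\log n/n)\).  With Lemma \ref{lem:ar}(i), this gives
\begin{equation}\label{eq:proj}
    \|\Pi_L(\eps+r)\|_N^2\le O_p(1)\{b_n+(p+q)\log n/n\}
\end{equation}
uniformly.  The right side is uniformly \(o_p(1)\), so we may take logarithms.

(ii) From now on \((p,q)\) is fixed.  We have
\begin{equation}\label{eq:excess}
    \|\te+J\tX\|_N^2-\|\te\|_N^2=\|J\tX\|_N^2+2\ip{\te}{J\tX}_N .
\end{equation}
By Lemma \ref{lem:perturb}, \(\|J\tX\|_N=\{1+o_p(1)\}\|J\Psi_0\|\) uniformly.
Since \(\Pi_L\te=(\Pi_L-\Pi_h)(\eps+r)\), \eqref{eq:proj} bounds the cross term
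by \(O_p(b_n^{1/2})\|J\tX\|_N\).  At \((\Phi_0,\Theta_0)\) we have
\(J=\Theta_0(A_0-\hA)\), so \eqref{eq:excess} is \(O_p(b_n)\).  For an
underfitted pair, Lemmas \ref{lem:separation}(i) and \ref{lem:ar}(i) give
\[
    \|J\Psi_0\|\ge\|\Phi\Psi_0-\Theta\|-C\|\Theta\|\|\hA-A_0\|
    \ge\{c-o_p(1)\}\|\Theta\| .
\]
As \(\|\Theta\|\ge1\), \eqref{eq:excess} is then bounded away from zero,
uniformly in \((\Phi,\Theta)\).

(iii) The normal equations give \(\ip{\te}{B^j\tX}_N=0\) for \(1\le j\le h\).
For the \(p+q\) remaining lags, \eqref{eq:normal} and Lemmas
\ref{lem:perturb} and \ref{lem:ar} give
\[
    \ip{\te}{B^j\tX}_N
    =\widetilde S_j+\ip r{B^j\tX}_N-\ip{U\tX}{B^j\tX}_N
    =-\ip{[R]_h}{z^j\Psi_0}+o_p(s_n).
\]
Here we used \(n^{-1/2}=o_p(s_n)\) and \(b_n=O_p(s_n^2)\).  The last inner
product is zero because \(j>h\).  So the cross term in \eqref{eq:excess} is
\(o_p(s_n)\|J\|\).

Put \(f=\Phi\Psi_0-\Theta-\delta\Theta\Lambda\) and
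\(\mathcal Q=\mathcal Q_{\delta,h/N}(\Phi,\Theta)\).  Lemma \ref{lem:ar}(ii)
gives
\[
    \|J\Psi_0-f-\Theta[R]_h\|\le o_p(s_n)\|\Theta\| .
\]
The series \(f\) lies in a fixed finite-dimensional space.  Apply \eqref{eq:R}
to the inner products of a basis of this space with \(z^k[R]_h\),
\(0\le k\le q\).  It follows that
\[
    |\ip f{\Theta[R]_h}|\le O_p(n^{-1/2})\|f\|\|\Theta\| .
\]
We have \(\|f\|^2\le\mathcal Q\), and \eqref{eq:coercive} gives
\(s_n^2\le s_n^2\|\Theta\|^2\le C\mathcal Q\).  Lemma \ref{lem:noise} therefore
yields \(\|J\Psi_0\|^2=\{1+o_p(1)\}\mathcal Q\).  Hence \eqref{eq:excess} equals
\(\{1+o_p(1)\}\mathcal Q\), uniformly over \(\mathcal P_{p,q}\).  Minimize over
\(\mathcal K_{p,q}\), apply \eqref{eq:Qlimit}, and use \(\|\te\|_N^2\to1\).
\end{proof}

\subsection{Final proof of Theorem \ref{thm:threshold} and Corollary
\ref{cor:gph}}\label{sec:final1}

Write \(k=p+q-p_0-q_0\) and
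\(\mathcal D_n(p,q)=\mathrm{HIC}_n(p,q)-\mathrm{HIC}_n(p_0,q_0)\).  By Lemma
\ref{lem:resvar}(ii) and \(\pi_n\to0\), each fixed underfitted candidate has
\(\mathcal D_n>0\) with probability tending to one.  This disposes of the
finitely many incorrect candidates with \(k\le0\).  Since \(\log n/n\le b_n\),
the same lemma gives
\begin{equation}\label{eq:large}
    \mathcal D_n(p,q)\ge k\pi_n-O_p(1)(b_n+k\log n/n),
\end{equation}
uniformly over the candidates with \(k\ge1\), underfitted or not.  If
\(b_n=o_p(\pi_n)\), the right side is at least \(k\pi_n\{1-o_p(1)\}\).  This
proves (a).

Now assume \eqref{eq:S}.  For fixed \(p\ge p_0\) and \(q\ge q_0\), Lemma
\ref{lem:resvar}(iii) gives
\begin{equation}\label{eq:small}
    \mathcal D_n(p,q)=k\pi_n-(F_{p_0,q_0}-F_{p,q})(\delta^2,h/N)+o_p(s_n^2).
\end{equation}
On the event \(\{\pi_n\ge T_n+\epsilon s_n^2\}\), \eqref{eq:large} yields
\(\mathcal D_n/s_n^2\ge k\{\epsilon-o_p(1)\}-O_p(1)\).  Given \(\alpha>0\), we
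can therefore fix \(k_1\) so that, for large \(n\), all candidates with
\(k>k_1\) are rejected outside an event of probability \(\alpha\).  Finitely
many incorrect candidates remain.  The underfitted ones are rejected as above,
and the others satisfy \(\mathcal D_n\ge\{\epsilon-o_p(1)\}s_n^2\) by
\eqref{eq:small}.  Letting \(\alpha\to0\) proves the first assertion of (b).

On the event \(\{\pi_n\le T_n-\epsilon s_n^2\}\) we have
\(T_n\ge\epsilon s_n^2\).  Each ratio defining \(T_n\) is at most
\(Cs_n^2/k\), so the supremum is attained with \(k\le2C/\epsilon\).  These
finitely many pairs eventually lie in the rectangle.  By \eqref{eq:small}, the
maximizing pair has \(\mathcal D_n\le-\{\epsilon-o_p(1)\}s_n^2\).  This proves
the second assertion.

Under the conditions of (c), every fixed pair with \(p\ge p_0\), \(q\ge q_0\)
satisfies
\[
    \mathrm{HIC}_n(p,q)-\log\|\te\|_N^2=\delta^2\{F_{p,q}(1,0)+o_p(1)\}.
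\]
Fix \(k_1\ge0\).  By Lemma \ref{lem:limit}, there is \(q'\) such that
\(F_{p_0,q'}(1,0)\) is smaller than every \(F_{p,q}(1,0)\) with \(k\le k_1\).
With probability tending to one, \((p_0,q')\) then beats all candidates with
\(k\le k_1\).  This proves (c). \qed

\medskip
In case (i) of the corollary, \eqref{eq:gph} gives \(1/m_n=O_p(\delta^2)\).
Hence \eqref{eq:S} holds, \(h/N=o_p(\delta^2)\), and
\(T_n=\{\kappa_1+o_p(1)\}\delta^2\).  By part (b), for small \(\epsilon>0\),
\[
    \Pp\{(\kappa_1+2\epsilon)\delta^2\le\pi_n\}-o(1)\le\Pp(\mathcal C_n)
    \le\Pp\{(\kappa_1-2\epsilon)\delta^2\le\pi_n\}+o(1).
\]
Now \eqref{eq:gph} gives \eqref{eq:limitprob}.  The equivalence follows by
passing to subsequences, and the divergence follows from part (c).  In case
(ii), \(h\gg n^{1/5}\) and \(\delta^2=o_p(h/N)\).  So \eqref{eq:S} holds,
\(T_n=\{\kappa_2+o_p(1)\}h/N\), and part (b) applies. \qed

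\subsection{Final proof of Theorem \ref{thm:corrected}}

(a) For a triple \((\Phi,\Theta,D)\), put
\[
    g=\Theta A_0(1+\delta\Lambda)-\Phi-D\Lambda .
\]
The series \(\Theta\hA-\Phi-D\Lambda\) and \(g-\Theta U\) agree up to degree
\(h\).  By \eqref{eq:weights} and Lemma \ref{lem:ar}(iii), uniformly over all
triples with \(p,q\le\bar k\),
\begin{equation}\label{eq:gerror}
    \bigl|\,\|\Theta\hA-\Phi-D\Lambda\|_w-\|g\|_w\bigr|
    \le O_p(n^{-1/2})\|\Theta\| .
\end{equation}
The triple \((\Phi_0,\Theta_0,\delta\Phi_0)\) has \(g=0\).  Hence
\begin{equation}\label{eq:Jtrue}
    \mathcal J_n(p_0,q_0)=O_p(1/n).
\end{equation}
Since \(\mathcal J_n\ge0\), all pairs with \(p+q>p_0+q_0\) satisfy
\[
    \mathrm{CIC}_n(p,q)-\mathrm{CIC}_n(p_0,q_0)\ge\pi_n-\mathcal J_n(p_0,q_0).
\]
As \(n\pi_n\to\infty\), they are all rejected with probability tending to one.

It remains to show that the additional regressors cannot hide an underfit.  Let
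\(p,q\le\bar k\), and write
\[
    \Theta_0g=f_1+f_2\Lambda,\qquad f_1=\Theta\Phi_0-\Phi\Theta_0,\qquad
    f_2=\delta\Theta\Phi_0-D\Theta_0 .
\]
The polynomials \(f_1,f_2\) have degree at most \(2\bar k\).  On the space of
such pairs, the kernels of the maps \((f_1,f_2)\mapsto[f_1+f_2\Lambda]_j\)
decrease with \(j\).  Their intersection is zero because \(\Lambda\) is not
rational.  So the map is injective for some \(j=j_0\) that depends only on
\(\bar k\).  Since \(g(0)=0\), it follows for \(h\ge j_0\) that
\begin{equation}\label{eq:injective}
    \|f_1\|+\|f_2\|\le C\|[\Theta_0g]_{j_0}\|\le C\|[g]_{j_0}\|\le C\|g\|_w .
\end{equation}
Now \(f_1=-\Phi_0(\Phi\Psi_0-\Theta)\).  For \((p,q)\in\mathcal U_0\), Lemma
\ref{lem:separation}(iii), \eqref{eq:gerror} and \eqref{eq:injective} give
\[
    \|\Theta\hA-\Phi-D\Lambda\|_w
    \ge\{c\Delta_0^{1/2}-O_p(n^{-1/2})\}\|\Theta\| .
\]
The hypotheses imply \(n\Delta_0\to\infty\), and \(\|\Theta\|\ge1\).  So, with
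probability tending to one, \(\mathrm{CIC}_n\ge c^2\Delta_0/4\) on
\(\mathcal U_0\).  On the other hand,
\(\mathrm{CIC}_n(p_0,q_0)\le\bar k\pi_n+O_p(1/n)=o_p(\Delta_0)\).  This proves
consistency.

For a fixed model, consider the fitted triple on the event of correct
selection.  By \eqref{eq:gerror}--\eqref{eq:injective},
\(\|f_1\|+\|f_2\|\le O_p(n^{-1/2})\|\check\Theta\|\).  The errors
\(\check\Phi-\Phi_0\) and \(\check\Theta-\Theta_0\) have zero constant terms and
degrees at most \(p_0\) and \(q_0\).  By coprimeness,
\[
    f_1=(\check\Theta-\Theta_0)\Phi_0-(\check\Phi-\Phi_0)\Theta_0
\]
is an injective linear function of such errors.  The sum \(x\) of their norms
thus satisfies \(x\le O_p(n^{-1/2})(1+x)\), so \(x=O_p(n^{-1/2})\).  Finally,
\(\widetilde d-\check D(0)-d_0=f_2(0)=O_p(n^{-1/2})\).

(b) Choose \((p,q)\in\mathcal U_0\) and \((\Phi,\Theta)\in\mathcal P_{p,q}\) with
\(\|\Phi\Psi_0-\Theta\|^2\le2\Delta_0\).  Lemma \ref{lem:separation}(ii)
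provides \(\Psi_1=\Theta_1/\Phi_1\) such that
\[
    \sup_{|z|\le1+\eta_0/4}|\Psi_1-\Psi_0|\le C\Delta_0^{1/2}.
\]
On this disc \(|\Psi_0|\ge c\), so \(\Psi_1\) has neither zeros nor poles there
if \(\Delta_*\) is small.  After common factors are cancelled, its orders
satisfy \(p_1\le p\) and \(q_1\le q\).  Hence \((p_1,q_1)\in\mathcal U_0\).  Let
\(\Pp_1\) be the corresponding Gaussian model.

The map \(Y\mapsto A_0(B)(1-B)^{d_0}Y\) is a bijection of \(\mathbb R^n\).  It
sends \(\Pp_0\) to \(N(0,I)\) and \(\Pp_1\) to \(N(0,WW^\top)\), where \(W\) is
the lower triangular Toeplitz matrix of \(A_0\Psi_1\).  The diagonal entries of
\(W\) equal one.  The Kullback--Leibler divergence is therefore
\[
    \mathrm{KL}(\Pp_1\Vert\Pp_0)=\tfrac12(\tr WW^\top-n)
    \le\tfrac n2\|A_0\Psi_1-1\|^2\le Cn\Delta_0 .
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov} states that
\(\Pp_0(\mathcal A)+\Pp_1(\mathcal A^c)\ge\frac12
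e^{-\mathrm{KL}(\Pp_1\Vert\Pp_0)}\) for every event \(\mathcal A\).  Taking
\(\mathcal A=\{(\bar p,\bar q)\ne(p_0,q_0)\}\) completes the proof. \qed

\end{document}
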